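# A Short Proof of the Equilibrium Condition for Rating Protocols under Perfect Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rating protocols encourage strategic agents in a network to share costly information by making what an agent receives depend on its past compliance. Xu, Song and van der Schaar characterized the sharing levels that such protocols can sustain under perfect monitoring. With zero sharing normalized to give zero benefit, the levels recommended at the highest rating belong to an equilibrium protocol if and only if each agent's cost is at most its benefit discounted by one period. We give a short, self-contained proof of this theorem. Once each period's cost is paired with the next period's benefit, both directions follow by comparing signs. The proof uses no auxiliary lemma, value function or one-shot deviation principle. It covers every topology and every discount factor in $(0,1]$, where the factor $1$ is read as the long-run average.

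**Index Terms:** Information sharing, rating protocols, repeated games, perfect public equilibrium.

## I. Introduction

An agent that shares information bears the cost, while its neighbors collect the benefit. A strategic agent will therefore share only if doing so improves what it receives later. Xu, Song and van der Schaar [1] create this link with a *rating protocol*. Each agent carries a rating, its neighbors are advised to share with it according to that rating, and the rating moves up or down according to whether the agent takes the advice that it is given.

The main result of [1], Theorem 2 there, says which sharing levels can be recommended at the highest rating in a perfect public equilibrium (PPE) when monitoring is perfect. Suppose that these levels give agent $i$ a benefit $B_i$ and a cost $C_i$ per period, both measured from zero sharing, and let $\delta$ be the discount factor. The condition is that $\delta B_i\ge C_i$ for every $i$. The protocol design in [1] rests on this characterization.

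Two features of the model stand in the way of a direct proof. The first is that a recommendation depends only on the *recipient's* rating. A permanently excluded agent would still be asked to share and would refuse, so the usual trigger strategy does not prove the theorem. The second is that the cost of compliance varies with the neighbors' ratings, so incentives must be verified at every rating profile.

We handle both features by grouping the cost paid today with the benefit received tomorrow. Under the two-rating protocol of [1], each such pair is nonnegative if the agent complies and nonpositive if it does not, and the agent's earlier actions have no effect on it. Compliance therefore maximizes all the pairs at once. The same pairs give necessity, because an agent that never shares makes all of them nonnegative.

Section II discusses earlier work. Sections III and IV recall the game and the protocols. Section V states and proves the theorem, and Section VI concludes.

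## II. Related Works

The theorem, and the protocol that establishes its "if" part, are due to [1]. The proof there invokes the one-shot deviation principle and a three-part lemma whose proof is deferred to an online appendix. The lemma restricts the optimal actions, reduces to neighbors with the highest rating, and gives monotonicity of the value function. The proof then solves the value recursions and checks an incentive constraint at each of two ratings. This is the only earlier proof of the full statement that we know. Our comparison, summarized in Table I, is with the arXiv version of [1].

Enforcement through public labels goes back to Sugden's notion of good standing [2] and to the social norms of Kandori [3] and of Okuno-Fujiwara and Postlewaite [4]. Zhang, Park and van der Schaar [5, Prop. 1(v)] obtain the same threshold as a sufficient condition under random matching. Xu, Zhang and van der Schaar [6] use the same two-rating update in a network security game, where the cost of compliance does not depend on the neighbors' ratings. Both [5] and [6] work with value functions and one-shot deviations.

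Our ingredients are also familiar. Comparing an equilibrium with the strategy of never contributing is the standard individual rationality argument [7]; see [8, Prop. 10] for an instance on networks. Shifting a time index to treat all replies to a memory-one strategy at once is the idea behind Akin's lemma [9] and its discounted version [10]. Additive payoffs are exploited in [11] to characterize reactive Nash equilibria of undiscounted two-player games. Our contribution is the observation that one such shift proves both directions of the theorem of [1], with no dynamic programming.

**Table I. Comparison of the two proofs.**

| | Proof in [1] | This paper |
|---|---|---|
| Auxiliary lemma | Three parts | None |
| One-shot deviation principle | Used | Not used |
| Value recursions | Solved | None |
| The case $\delta=1$ | Necessity argument divides by $1-\delta$ | Included |

## III. System Model

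Finitely many agents occupy the vertices of a fixed undirected graph. In every period $t=0,1,2,\dots$, agent $i$ selects a sharing level $a_{ij}\in[0,1]$ for each neighbor $j$. Let $\mathbf a_i=(a_{ij})_j$ be what it gives and $\hat{\mathbf a}_i=(a_{ji})_j$ what it receives. Its utility in that period is
$$u_i=b_i(\hat{\mathbf a}_i)-c_i(\mathbf a_i).$$

*Assumption:* The real-valued functions $b_i$ and $c_i$ are non-decreasing in each coordinate, and $b_i(\mathbf 0)=c_i(\mathbf 0)=0$.

In particular, benefits and costs are nonnegative and bounded. In [1], $b_i$ is also concave and $c_i(\mathbf a_i)=\sum_j a_{ij}$, but we need neither property. The normalization $b_i(\mathbf 0)=0$ is implicit in [1]. It loses no generality, since subtracting a constant from $b_i$ changes no incentives.

Let $\delta\in(0,1]$. For $\delta<1$, agent $i$ maximizes $\mathbb E\sum_{t\ge0}\delta^t u_i(t)$. For $\delta=1$, it maximizes the long-run average $\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}u_i(t)$.

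## IV. Rating Protocols

A rating protocol in the sense of [1] has three components.

1. **Ratings.** Agent $i$ has a rating $\theta_i\in\{1,\dots,K\}$, which its neighbors observe. Here $K\ge2$ is given.

2. **Recommended strategy.** Agent $i$ is advised to give $\sigma_{ij}(\theta_j)\in[0,1]$ to neighbor $j$, where $\sigma_{ij}$ is non-decreasing. The agent *complies* in a period if it gives exactly these amounts to all its neighbors.

3. **Rating update rule.** If agent $i$ complies at rating $k$, it moves to $\min\{k+1,K\}$ with probability $\beta_{i,k}$. If it does not comply, it moves to $\max\{k-1,1\}$ with probability $\alpha_{i,k}$. With the remaining probability it stays at $k$.

Compliance is monitored without error, as in the proof of Theorem 2 in [1].

Also as in [1], $K$ is an upper bound on the number of ratings in use. If $\alpha_{i,\ell}=0$, an agent that starts at $\ell$ or above never falls below $\ell$. A protocol thus gives agent $i$ an *effective rating set* $\{\ell_i,\dots,K\}$, where $\ell_i=1$ or $\alpha_{i,\ell_i}=0$, and starts the agent in this set.

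The continuation game after any history is determined by the current ratings. The equilibrium requirement can therefore be stated as follows.

*Definition 1:* A protocol *constitutes a PPE* if, from every profile of effective ratings, always complying is optimal for each agent when all the other agents always comply.

## V. Sufficient and Necessary Condition

### A. The Theorem and Its Proof

Fix the sharing levels $\sigma_{ij}(K)$ at the highest rating, and put
$$B_i=b_i\big((\sigma_{ji}(K))_j\big),\qquad C_i=c_i\big((\sigma_{ij}(K))_j\big).$$

**Theorem 1** ([1, Theorem 2])**.** *In the model of Sections III and IV, the levels $\sigma_{ij}(K)$ can be completed to a rating protocol that constitutes a PPE if and only if $\delta B_i\ge C_i$ for every agent $i$.*

*Proof:* Consider any protocol, any starting ratings and any agent $i$, and let all the other agents always comply. Write $b^{(t)}$ and $c^{(t)}$ for the benefit and cost of agent $i$ in period $t$, and set
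$$r^{(t)}=\delta\, b^{(t+1)}-c^{(t)}.$$
For $\delta<1$,
$$\sum_{t\ge0}\delta^t\big(b^{(t)}-c^{(t)}\big)=b^{(0)}+\sum_{t\ge0}\delta^t r^{(t)},\tag{1}$$
and $b^{(0)}$ is fixed by the starting ratings. For $\delta=1$, the sums of $b^{(t)}-c^{(t)}$ and of $r^{(t)}$ over $t<T$ differ by the bounded amount $b^{(0)}-b^{(T)}$, so the long-run averages agree. In both cases, agent $i$ may compare its strategies using $r^{(t)}$ in place of $u_i(t)$.

*Only if.* Start all agents at rating $K$. If agent $i$ always complies, all ratings stay at $K$, and $r^{(t)}=\delta B_i-C_i$ for every $t$. If it never shares, then $r^{(t)}=\delta b^{(t+1)}\ge0$ for every $t$. So complying can be optimal only if $\delta B_i\ge C_i$.

*If.* For all agents, set $\sigma_{ij}(k)=\alpha_{i,k}=0$ for $k<K$, set $\alpha_{i,K}=1$ and every $\beta_{i,k}=1$, and use the effective ratings $\{K-1,K\}$. An agent's next rating is then $K$ if it complies. Otherwise it is $K-1$, at which the agent receives nothing.

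Start from any profile of effective ratings. The other agents comply, so they hold rating $K$ from period $1$ on, whatever agent $i$ does. Hence the cost $\bar c^{(t)}$ of the action recommended to $i$ in period $t$ does not depend on $i$'s strategy. Also $\bar c^{(t)}\le C_i$, because $c_i$ is non-decreasing. Under any strategy of agent $i$, therefore,
$$r^{(t)}=\begin{cases}\delta B_i-\bar c^{(t)}\ \ge 0,&\text{if } i \text{ complies in period } t,\\[2pt] -c^{(t)}\ \le0,&\text{otherwise.}\end{cases}\tag{2}$$
Always complying thus maximizes every $r^{(t)}$ simultaneously, and so it is optimal. ∎

The proof explains why only one factor of $\delta$ appears in the condition. In each period, agent $i$ decides whether to buy tomorrow's benefit $B_i$ at a price of at most $C_i$ today, and these purchases do not affect one another. Since (2) holds along every path of play, it also covers deviations that last forever or that depend on private history.

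### B. Example

We illustrate the condition with the four-agent estimation example of [1]. An agent that receives a total of $s$ has benefit $4-4/(1+s)$, and its cost is the total that it gives. Welfare is maximized when every agent receives $s=1$, so that $B_i=2$.

On a ring, each agent can give $1/2$ to each neighbor. Then $C_i=1$, and these levels are sustainable exactly when $\delta\ge1/2$. On a star, the center must give $1$ to each of three leaves. Each of its pairs then equals $2\delta-3<0$, so never sharing is better for every $\delta$.

### C. The Role of the Effective Rating Set

Like the construction in [1], the proof of Theorem 1 uses only two effective ratings. The following proposition, which that proof does not need, shows that this cannot be avoided in general.

**Proposition 1.** *In the same model, suppose that $\delta<1$ and that $\delta B_i=C_i>0$ for some agent $i$. Then agent $i$ has at most two effective ratings in every protocol that has the given levels $\sigma_{ij}(K)$ and constitutes a PPE.*

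*Proof:* The argument is given in the Appendix. ∎

For $K\ge3$, the theorem would therefore be false if all $K$ ratings were required to be effective.

## VI. Conclusions

We have reproved the equilibrium condition of Xu, Song and van der Schaar for rating protocols under perfect monitoring. Pairing each cost with the following period's benefit reduces both directions to a comparison of signs. The argument applies to arbitrary topologies and to heterogeneous non-decreasing benefits and costs that vanish at zero. It requires neither concavity of the benefits nor linearity of the costs.

## Appendix: Proof of Proposition 1

Start agent $i$ at any effective rating and all the other agents at $K$. By monotonicity, $b^{(t)}\le B_i$ for all $t$. Always complying therefore gives $r^{(t)}=\delta b^{(t+1)}-C_i\le0$ for all $t$, while never sharing gives $r^{(t)}=\delta b^{(t+1)}\ge0$ for all $t$. Since complying is optimal, (1) forces $r^{(0)}=0$ almost surely under both strategies. That is, $b^{(1)}=B_i>0$ after complying, and $b^{(1)}=0$ after sharing nothing.

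Ratings move by at most one step per period. Applying the first conclusion at the starting rating $\ell_i$ shows that some rating at most $\ell_i+1$ yields a positive benefit. Applying the second at the starting rating $K$ shows that some rating at least $K-1$ yields zero benefit. The benefit is non-decreasing in the rating, so $\ell_i+1>K-1$. Hence $\ell_i\ge K-1$. ∎
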